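\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algpseudocode,enumitem,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\ep}{\epsilon}

\title{The Statistical Price of Determinism in Multi-Objective\\ Learn-to-Defer and Classification Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Classifiers and learn-to-defer systems that must meet many constraints, such as an error bound on each of $k$ populations, are usually randomized. We determine how much data is needed to do without randomization. For a class of VC dimension $d$, a randomized classifier can be learned to accuracy $\ep$ from $\tilde O((d+k)/\ep^2)$ samples. We prove that a deterministic one needs $\Omega(dk/\ep^2)$, even if it may be any function and computation is free. We then allow the error bounds to be exceeded by a factor $\alpha<2$. For small fixed $\ep$, and up to a factor $k^{o(1)}$, the sample complexity is
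\[
d\,k^{1/s}+k\min\{d,k\},\qquad\text{where}\quad 2-\tfrac{1}{2s-1}\le\alpha<2-\tfrac{1}{2s+1}.
\]
The exponent of $k$ is therefore a staircase in $\alpha$, with jumps at $5/3,\,9/5,\,13/7,\dots$. The same bounds hold for deterministic multi-distribution learning.
\end{abstract}

\section{Introduction}

A learn-to-defer (L2D) system either predicts a label or hands the case to a human expert \cite{madras,mozannar}. In medicine, lending and similar applications, good average accuracy is not enough. The system must also be accurate for each hospital, demographic group or class, and each of these requirements is a separate constraint.

Charusaie and Samadi \cite{cs} gave a general treatment of such multi-objective problems. They showed that the best deterministic system is NP-hard to find, and for this reason turned to randomized systems, which they characterized by a generalized Neyman--Pearson lemma. They proved generalization bounds for one constraint and left several constraints to future work. General methods for many constraints also return randomized rules \cite{hjz,peng,zhang,cht}.

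Randomization is often unwelcome. It lets two patients with identical records receive different decisions, and it makes a decision hard to reproduce or appeal \cite{cotter}. Computational hardness may seem a weak reason to accept this, since practitioners solve NP-hard training problems heuristically every day. Labeled data from each population is harder to come by. This raises the question that we study: \emph{does a deterministic system need more data than a randomized one, and how much more?}

Consider $k$ populations and a class of VC dimension $d$. Learning every population separately takes about $dk$ samples and gives a deterministic system. Sharing samples across populations brings the cost down to about $d+k$, but gives a randomized system \cite{peng,zhang}. A majority vote removes the randomness and may double every error \cite{nz}. It is also known that $dk$ samples are necessary if the output must belong to the class \cite{zhang}. That bound does not apply to votes, post-processed scores, or randomized rules with frozen coins. In several neighboring problems, such constructions remove randomness at no statistical cost \cite{lmz,nr,okoroafor}.

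We show that here the cost is as large as it can be, and we find the whole trade-off between error and data. Our contributions are as follows.
\begin{itemize}[itemsep=1pt,topsep=2pt]
\item In Section~\ref{sec:setting}, we show that every learner with deterministic output needs $\Omega(dk/\ep^2)$ samples. For $d\ge\log k$, learning the populations separately is thus optimal up to a constant.
\item In Section~\ref{sec:main}, we determine the sample complexity, up to $k^{o(1)}$, for every approximation factor $\alpha<2$. Below $5/3$, essentially nothing can be saved. When $d\le k$, essentially nothing can be saved below $2$.
\item In Section~\ref{sec:alg}, we give the matching algorithm. To our knowledge it is the first deterministic method that beats the factor $2$ on arbitrary populations with polynomially fewer than $dk$ samples.
\end{itemize}
The algorithm covers L2D with any number of labels. The lower bounds already hold in binary classification.

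\section{Related Works}

Sharing samples among populations was introduced in the realizable case by Blum et al.\ \cite{blum}. For the agnostic case, Nguyen and Zakynthinou \cite{nz} obtained deterministic classifiers with a factor arbitrarily close to $2$. The optimal randomized rate was found for finite classes in \cite{hjz}, posed as an open problem for VC classes in \cite{ahz}, and settled up to logarithms in \cite{peng,zhang}.

Two works are closest to ours. Zhang et al.\ \cite{zhang} prove the $\Omega(dk/\ep^2)$ bound for proper learners. Larsen, Montasser and Zhivotovskiy \cite{lmz} allow arbitrary deterministic outputs and prove that derandomization is computationally hard, which does not bound the sample size. They also derandomize when all populations share the conditional law of the label. For data from a single distribution, deterministic predictors attain the randomized rates in multicalibration, omniprediction and multi-group learning \cite{nr,okoroafor}. Deterministic and randomized calibrated multiaccuracy are compared in \cite{lnr}.

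We borrow three ideas. Freezing random choices on inputs of small probability is used in \cite{cotter,lmz,nr}. The fact that beating the factor $2$ forces a Boolean function to depend on few variables underlies the hardness of $(2+\ep)$-SAT, due to Austrin, Guruswami and H{\aa}stad \cite{agh}, and our Lemma~\ref{lem:structure} builds on it. Hiding a structure until many samples collide is a standard device in distribution testing \cite{rrss}.

\section{Problem Setting}\label{sec:setting}

An example $z=(x,y,m)$ consists of an input $x\in\X$, a label $y\in\Y$ and an expert decision $m\in\Y$. We take $\Y$ finite and $\X$ countable. No bound depends on their sizes. A \emph{deterministic system} is a function $f:\X\to\Y\cup\{\bot\}$, where $\bot$ means deferral. Its loss is
\[
\ell(f,z)=\I_{f(x)\ne\bot}\,\I_{f(x)\neq y}+\I_{f(x)=\bot}\,\I_{m\ne y}.
\]
We are given a class $\Hc$ of such systems, and $d$ denotes the VC dimension of $\{\ell(h,\cdot):h\in\Hc\}$. For binary classifiers this is the usual VC dimension. We are also given tolerances $\delta_1,\dots,\delta_k$. An \emph{instance} is a tuple of unknown distributions $\mu_1,\dots,\mu_k$, called populations. We write $L_i(f)=\E_{z\sim\mu_i}\ell(f,z)$, and call the instance \emph{feasible} if some $h^*\in\Hc$ satisfies $L_i(h^*)\le\delta_i$ for all $i$.

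\paragraph{Types of constraints.} This form includes \textbf{(1) group error bounds}, where $\mu_i$ is the law of the data given a group attribute that the system need not observe, \textbf{(2) class-wise error bounds}, where $\mu_i$ is the law given $Y=i$, as in multi-class Neyman--Pearson classification \cite{tian,cs}, and \textbf{(3) site-wise bounds}, where the cases and the expert both vary from site to site.

\paragraph{Learners.} A learner repeatedly chooses an index $i$, depending on what it has seen, and receives a fresh example from $\mu_i$. It may use random bits during training and has unlimited computation. It then outputs a deterministic system, which need not belong to $\Hc$.

\begin{definition}
For $\alpha\ge1$, let $n_\alpha(d,k,\ep)$ be the least $n$ with the following property. For every class of dimension at most $d$ and all tolerances, some learner takes at most $n$ samples and, on every feasible instance, outputs with probability at least $2/3$ a deterministic system $f$ with
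\begin{equation}\label{eq:goal}
L_i(f)\le\alpha\,\delta_i+\ep\qquad\text{for all }i\in[k].
\end{equation}
\end{definition}

Multi-distribution learning asks instead for $\max_iL_i(f)\le\alpha\,\mathrm{OPT}+\ep$, where $\mathrm{OPT}=\inf_{h\in\Hc}\max_iL_i(h)$. Our lower bounds use equal tolerances, so they apply to that problem as they stand. Our upper bound applies after trying $O(1/\ep)$ values of the common tolerance and selecting the best output on fresh data.

\paragraph{Two baselines.} Uniform convergence on each population gives
\begin{equation}\label{eq:naive}
n_1(d,k,\ep)=O\big(k(d+\log k)/\ep^2\big).
\end{equation}
For fixed $\ep$, a randomized system meets \eqref{eq:goal} with $\alpha=1$ from $\tilde O(d+k)$ samples, and a majority vote gives $n_2(d,k,\ep)=\tilde O(d+k)$. Appendix~\ref{app:base} recalls the known argument.

\paragraph{Hardness.} Our first result shows that \eqref{eq:naive} is tight whenever $d\ge\log k$. Proofs are given in the appendices.

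\begin{theorem}[Statistical hardness of determinism]\label{thm:exact}
There is an absolute constant $c>0$ such that $n_1(d,k,\ep)\ge c\,dk/\ep^2$ for all $d\ge2$, $k\ge6$ and $\ep\le1/8$.
\end{theorem}

In the proof, the populations form a chain, and the prediction must switch from $1$ to $0$ somewhere along it. A randomized system spreads the switch over the whole chain and needs no data. A deterministic system must charge the switch to one population. Only one population can afford this, and checking any given population takes $\Omega(d/\ep^2)$ samples.

\section{The Sample Complexity of Deterministic Systems}\label{sec:main}

The baselines leave a large gap between $\alpha=1$ and $\alpha=2$. To describe what happens inside it, define
\[
\alpha_s=2-\frac1{2s-1},\qquad s=1,2,\dots
\]

\begin{theorem}[Price of determinism]\label{thm:main}
Let $\alpha_s\le\alpha<\alpha_{s+1}$. There is $\ep_0=\ep_0(\alpha)>0$ such that, for every fixed $\ep\le\ep_0$,
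\[
n_\alpha(d,k,\ep)=\Big(d\,k^{1/s}+k\min\{d,k\}\Big)\,k^{\pm o(1)}
\]
as $k\to\infty$, uniformly in $d\ge1$.
\end{theorem}

\begin{table}[h]
\centering
\caption{Sample complexity of deterministic systems for small fixed $\ep$, up to $k^{o(1)}$. The last column was known.}\label{tab:rates}
\medskip
\begin{tabular}{lccccc}
\toprule
Factor $\alpha$ & $[1,\frac53)$ & $[\frac53,\frac95)$ & $[\frac95,\frac{13}7)$ & $[\alpha_s,\alpha_{s+1})$ & $2$\\
\midrule
$d\le k$ & $dk$ & $dk$ & $dk$ & $dk$ & $k$\\
$d\ge k$ & $dk$ & $dk^{1/2}+k^2$ & $dk^{1/3}+k^2$ & $dk^{1/s}+k^2$ & $d$\\
\bottomrule
\end{tabular}
\end{table}

\begin{example}[A large model]
Let $d\ge k^2$. Accepting errors $66\%$ above the tolerances saves at most a polylogarithmic factor over separate learning. Accepting $67\%$ saves a factor of about $\sqrt k$. No further polynomial saving is possible until $80\%$.
\end{example}

\begin{example}[Many groups]
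Let $k\ge d$, as can happen when groups are intersections of several attributes. Then there is a single jump (Table~\ref{tab:rates}). Majority voting achieves the factor $2$ with about $k$ samples, while the factor $1.99$ needs about $dk$.
\end{example}

The two terms of Theorem~\ref{thm:main} come from different obstructions, which we state separately. The first bound is tight up to logarithms.

\begin{theorem}[Staircase lower bound]\label{thm:stair}
Let $s\ge1$ and $1\le\alpha<\alpha_{s+1}$. There are $\ep_0,C>0$, depending only on $s$ and $\alpha$, such that for all $\ep\le\ep_0$, $k\ge C$ and $d\ge1$,
\[
n_\alpha(d,k,\ep)\ge d\,k^{1/s}/(\log k)^C .
\]
\end{theorem}

\begin{theorem}[Lower bound for every factor below two]\label{thm:two}
Let $1\le\alpha<2$ and $0<\beta<1$. There are $\ep_0=\ep_0(\alpha)>0$ and $C=C(\alpha,\beta)$ such that for all $\ep\le\ep_0$, $k\ge C$ and $d\ge1$,
\[
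n_\alpha(d,k,\ep)\ge k\min\{d,k\}^{1-\beta}/(\log k)^C .
\]
\end{theorem}

The difficulty in both proofs is that the output is an arbitrary function. We construct polylogarithmically many populations on which every deterministic system that beats the factor $2$ must behave like a vote among a bounded number of hypotheses.

For Theorem~\ref{thm:stair}, we then add populations for every set of at most $s$ possible voters. With $k$ populations there is room for about $k^{1/s}$ possible voters, and examining one costs $\Omega(d)$ samples. Unless the learner finds the right one, some population has error ratio close to $2$, or two populations have ratios close to
\[
2-\frac{\rho}{s+1}\qquad\text{and}\qquad2-\frac{1-\rho}{s}
\]
for the same $\rho\in[0,1]$. The larger of these is at least $\alpha_{s+1}$. For Theorem~\ref{thm:two}, we hide the right voter on inputs where other populations prevent the learner from simulating randomness.

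\section{A Deterministic Algorithm and its Statistical Generalization}\label{sec:alg}

Algorithm~\ref{alg} rests on two observations. First, about $dk^{1/s}$ samples suffice to find a hypothesis that meets all but a $k^{-1/s}$ fraction of the constraints, under any chosen weighting. Repeating this gives a few voters such that no constraint is violated by $s$ of them.

Second, these violations can be tolerated. There are only about $k$ inputs that are frequent in some population, so we can check the loss of every hypothesis on them in advance. On all other inputs, frozen coins act like fresh randomness, so we can use a soft vote that discounts $s-1$ voters.

\begin{algorithm}[h]
\caption{Finding a Deterministic System with Factor $\alpha_s$}\label{alg}
\begin{algorithmic}[1]
\Require Class $\Hc$, tolerances $\delta_i$, accuracy $\ep$, integer $s$. Put $t=2s-1$ and $N=2t-1$.
\State Draw $\tilde O(\ep^{-2})$ examples from each population. Let $E$ be the set of inputs seen.
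\State Estimate $a_i(h)=\E_{\mu_i}[\ell(h,z)\I_{x\in E}]$ within $\ep$ for all $i$ and all $h\in\Hc$. Let $\Hc'$ contain those $h$ whose estimates are at most $\delta_i+\ep$ for all $i$.
\For{$u=1,\dots,N$}
\State Let $w$ be the average of the uniform distributions on the nonempty sets $\bigcap_{u'\in U}B_{u'}$, $U\subseteq[u-1]$. The empty intersection is $[k]$.
\State Find $h_u\in\Hc'$ with $w\{i:L_i(h_u)>\delta_i+2\ep\}\le2^{-N-1}k^{-1/s}$ (Lemma~\ref{lem:most}).
\State Estimate every $L_i(h_u)$ within $\ep$. Let $B_u$ contain those $i$ whose estimate exceeds $\delta_i+3\ep$.
\EndFor
\State Let $v_y(x)$ be the number of voters with $h_u(x)=y$.
\State For $x\in E$, let $f(x)=y$ if $v_y(x)\ge t$. If there is no such label, let $f(x)=\bot$.
\State For each $x\notin E$, independently and once during training, let $f(x)=y$ with probability $\pi_y(x)=\min\{1,(v_y(x)-s+1)_+/t\}$, and $f(x)=\bot$ with the remaining probability.
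\State \Return $f$
\end{algorithmic}
\end{algorithm}

\begin{example}[Five voters]
Take $s=2$ and binary classifiers. On $E$ we follow the majority of five voters. Elsewhere, if $0,1,\dots,5$ voters predict $1$, we predict $1$ with probability $0,0,\frac13,\frac23,1,1$. The error is then at most one third of the number of wrong voters, and outside $E$ this remains true after any one voter is removed. This is the source of the factor $5/3$.
\end{example}

\begin{theorem}[Generalization of Algorithm~\ref{alg}]\label{thm:upper}
For every $s\ge1$ there is $C_s$ such that for all $d\ge1$, $k\ge2$ and $\ep\le1/2$,
\[
n_{\alpha_s}(d,k,\ep)\le C_s\,\frac{d\,k^{1/s}+k\min\{d,k/\ep^2\}}{\ep^2}\,\log^3\frac k\ep .
\]
If the members of $\Hc$ never defer, the output can be chosen never to defer.
\end{theorem}

Theorem~\ref{thm:main} follows from Theorems~\ref{thm:stair}, \ref{thm:two} and \ref{thm:upper}, because $\min\{d,k\}^{1-\beta}\ge k^{-\beta}\min\{d,k\}$ and $\beta$ is arbitrary.

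\section{Conclusion}

Randomization in multi-objective learning saves data as well as computation. A deterministic system that keeps the original tolerances must, in the worst case, pay for every population separately. If the tolerances are relaxed, the saving returns in discrete steps.

Our results leave some questions open. We have not determined the dependence on $\ep$ for $1<\alpha<2$, or removed the $k^{o(1)}$ gap. Algorithm~\ref{alg} is not claimed to be computationally efficient. Its guarantee concerns error bounds, and does not cover constraints on differences of rates, such as demographic parity.

\appendix

\section{Standard Tools and the Randomized Baseline}\label{app:base}

We use two classical facts \cite[Chapters 4 and 5]{ab} about a class of $\{0,1\}$-valued functions of VC dimension $v$. Each holds with probability at least $1-\zeta$.
\begin{enumerate}[label=(V\arabic*),leftmargin=3em,itemsep=1pt]
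\item With $O((v+\log(1/\zeta))/\ep^2)$ samples, all empirical means are within $\ep$ of the true means.
\item For $\eta\le1/2$, with $O((v\log(1/\eta)+\log(1/\zeta))/\eta)$ samples, every function of mean above $\eta$ has empirical mean above $\eta/2$.
\end{enumerate}

The randomized baseline follows \cite{nz,hjz}. Run Hedge \cite{fs} over $[k]$ for $T=O(\ep^{-2}\log k)$ rounds. Given the weights $w$ of round $u$, minimize the empirical loss on a sample from $\sum_iw_i\mu_i$. By (V1) and feasibility, the minimizer $h_u$ satisfies $\sum_iw_i(L_i(h_u)-\delta_i)\le\ep$. Estimate each $L_i(h_u)-\delta_i$ within $\ep$, and pass these values to Hedge as gains. Its regret bound gives $\frac1T\sum_uL_i(h_u)\le\delta_i+O(\ep)$ for all $i$, from $\tilde O((d+k)/\ep^4)$ samples.

Now predict a label if more than half of the $h_u$ predict it, and defer otherwise. This system errs only when at least half of the $h_u$ err, which gives the factor $2$.

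\section{Lower Bounds from Hidden Candidates}

In all lower bounds, $\Y=\{0,1\}$ and the expert always answers $0$. Deferring is then the same as predicting $0$, so systems are binary classifiers. All tolerances equal one number $\delta$.

\begin{lemma}\label{lem:hide}
Let $J$ be a set of at least $4s$ candidates, and assign to every population a set of at most $s$ candidates, called its owners. Suppose that we have a possibly random null instance and, for every $j\in J$, a random $j$-planted instance obtained from it by changing only populations owned by $j$. Assume the following.
\begin{enumerate}[label=(\roman*),itemsep=1pt]
\item Every planted instance is feasible.
\item For every system $f$ there is an index $i(f)$ with $L_{i(f)}(f)>\alpha\delta+\ep$ in every realization of the null instance.
\item For every $j$, the transcript of any procedure that takes at most $n_0$ samples from populations owned by $j$ has laws within total variation $1/10$ under the null and $j$-planted instances.
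\end{enumerate}
Then every learner for \eqref{eq:goal} needs at least $n_0|J|/(4s)$ samples.
\end{lemma}

\begin{proof}
Consider a learner with $n$ samples. Let $A_j$ be the event that it requests more than $n_0$ samples from populations owned by $j$, or outputs an $f$ such that $j$ owns population $i(f)$. In the $j$-planted instance, success implies $A_j$, since otherwise population $i(f)$ is unchanged and (ii) applies. So $A_j$ has probability at least $2/3$ there.

The event $A_j$ is determined by the run stopped just before the first excess request is answered. By (iii), it has probability at least $1/2$ under the null instance. On every run, at most $sn/n_0+s$ of the events $A_j$ occur. Hence $|J|/2\le sn/n_0+|J|/4$.
\end{proof}

For very small $d$ we will use the elementary bound
\begin{equation}\label{eq:trivial}
n_\alpha(d,k,\ep)\ge k/3\qquad(d\ge1,\ \ep<1).
\end{equation}
To see it, take two inputs $x$ and $*$, the two classifiers with $h(*)=0$, and $\delta=0$. One uniformly chosen population is concentrated on $(x,y)$ for a uniformly chosen $y$. The others are concentrated on $(*,0)$. A learner with $n\le k$ samples succeeds with probability at most $\frac12+\frac n{2k}$.

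\section{Proof of Theorem~\ref{thm:exact}}

Let $K=k-2$, $p=d-1$, $a=2\ep$, $\gamma=a/(1-2a)\le4\ep$ and $\delta=1/2$. The inputs are $x_0,\dots,x_K$ and the vectors $u\in\F_2^p$. For $j\in J=[K]$ and $\sigma\in\F_2^p$, let
\[
h_{j,\sigma}(x_i)=\I_{i<j},\qquad h_{j,\sigma}(u)=\langle\sigma,u\rangle .
\]
This class has VC dimension at most $1+p=d$.

In the null instance, every population puts mass $1-2a$ on a uniform $u$ with an independent uniform label. Population $i\in[K]$ is owned by $i$, and puts mass $a$ on each of $(x_{i-1},0)$ and $(x_i,1)$. Two more populations have no owner. One puts mass $2a$ on $(x_0,1)$, and the other puts mass $2a$ on $(x_K,0)$. In the $j$-planted instance, $\sigma$ is uniform, and in population $j$ the label of $u$ equals $\langle\sigma,u\rangle$ with probability $\frac12+\gamma$. We check the conditions of Lemma~\ref{lem:hide} with $s=1$.

(i) On population $j$, the loss of $h_{j,\sigma}$ is $2a+(1-2a)(\frac12-\gamma)=\frac12$. On every other population it is at most $a+\frac{1-2a}2=\frac12$.

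(ii) Every $f$ has $f(x_0)=0$, or $f(x_K)=1$, or $f(x_{i-1})=1$ and $f(x_i)=0$ for some $i$. The corresponding null population gives loss $2a+\frac{1-2a}2=\frac12+2\ep$.

(iii) Let $\Lambda_\sigma$ be the likelihood ratio of one sample from population $j$, planted against null. It equals $1+2\gamma(-1)^{y+\langle\sigma,u\rangle}$ at $(u,y)$ and $1$ elsewhere. Under the null instance, $\E[\Lambda_\sigma\Lambda_{\sigma'}]=1+4\gamma^2(1-2a)\I_{\sigma=\sigma'}$. For $\lfloor n_0\rfloor$ samples with $n_0=p/(200\gamma^2)$, the $\chi^2$ divergence of the planted mixture from the null is therefore at most $2^{-p}(e^{p/50}-1)\le1/25$. The total variation is at most $\frac12\sqrt{1/25}=1/10$. An adaptive procedure can be simulated from this sample, so (iii) holds.

The lemma gives $n\ge n_0K/4=\Omega(dk/\ep^2)$.\qed

\section{The Structure of Systems that Beat the Factor Two}\label{app:structure}

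Fix $s\ge1$ and $\gamma\in(0,1/2)$. Put $R=\lceil1/\gamma\rceil$, and choose an integer $c\ge3$ with $\eta:=(2/3)^c\le\gamma/s$. Implicit constants may depend on these numbers.

\paragraph{Tests.} A \emph{test} is a nonnegative measure on labeled inputs with total mass at most $3$. The \emph{cost} of $f$ on a test is the mass on which $f$ errs. We write $[x,y]$ for the unit mass at input $x$ with label $y$.

A test defines a population by dividing it by $3$ and placing the remaining mass on $(*,0)$, where $*$ is an input at which all hypotheses predict $0$. The loss of a hypothesis is one third of its cost, and the loss of any system is at least one third of its cost. We take $\delta=(1+\gamma)/3$, so a hypothesis is feasible if all its costs are at most $1+\gamma$. If there are fewer than $k$ tests, we add zero tests without owners.

\paragraph{Candidates.} Let $J=\F_2^p$ with $p\ge2$. Choose a list $\Phi$ of $18p$ linear forms such that any two distinct points of $J$ agree on at most two thirds of them. A random list fails with probability at most $2^pe^{-p}<1$ by Hoeffding's inequality, so such a list exists.

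Let $\Gamma$ consist of the $p$ coordinate forms and all partial sums $j\mapsto\sum_{v\le u}\phi_vj_v$, for $\phi\in\Phi$ and $0\le u\le p$. Then $|\Gamma|=O(p^2)$, and $\Gamma$ has the following property.
\begin{quote}
($\star$) Suppose $\omega:\Gamma\to\F_2$ agrees, on every set of at most three forms, with evaluation at some point. Then $\omega$ is evaluation at a single point of $J$.
\end{quote}
Indeed, the values of $\omega$ on the coordinates define a point. Each partial sum is the previous one plus at most one coordinate, so induction on $u$ shows that $\omega$ is evaluation at that point.

\paragraph{Inputs.} For $G\subseteq\Gamma$, a \emph{$G$-cell} is a nonempty fiber of the map $j\mapsto(\phi(j))_{\phi\in G}$. A \emph{$G$-set} is a union of $G$-cells. A subset of $J$ is \emph{basic} if it is a $G$-set with $|G|\le Rc$, and \emph{simple} if it is a $G$-set with $|G|\le(R+1)c$. There are $p^{O(1)}$ simple sets.

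Every simple set $T$ is an input, at which candidate $j$ predicts $\I_{j\in T}$. Thus $j$ errs on $[T,0]$ when $j\in T$, and on $[T,1]$ when $j\notin T$.

A \emph{rigidity test} is a measure $\frac1R\sum_{v=1}^{2R}[T_v,y_v]$, with simple sets $T_v$ and repetitions allowed, on which every candidate has cost at most $1+\gamma$. There are $p^{O(1)}$ rigidity tests. They have no owners.

\begin{lemma}\label{lem:structure}
Suppose that $f$ has cost less than $2$ on every rigidity test. Then there are $G_0\subseteq\Gamma$ with $|G_0|\le Rc$, a nonempty set $P\subseteq J$ whose points lie in distinct $G_0$-cells, and a function $g:2^P\to\{0,1\}$, such that:
\begin{enumerate}[label=(\alph*),itemsep=1pt]
\item $f(T)=g(T\cap P)$ whenever $T$ is a $(G_0\cup U)$-set with $U\subseteq\Gamma$ and $|U|\le c$;
\item $g$ is monotone, depends on every point of $P$, and satisfies $g(P\setminus A)=1-g(A)$.
\end{enumerate}
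\end{lemma}

\begin{proof}
\textbf{Step (i): monotonicity and complements.} For simple $T\subseteq T'$, the measure $[T,0]+[T',1]$ is a rigidity test, so $f(T)\le f(T')$. The measures $[T,y]+[J\setminus T,y]$ for $y=0,1$ are rigidity tests, so $f(J\setminus T)=1-f(T)$. In particular $f(\emptyset)=0$ and $f(J)=1$.

\textbf{Step (ii): few cells matter.} Let $|G|\le(R+1)c$. Call a $G$-cell $C$ \emph{pivotal} if $f(T)=0$ and $f(T\cup C)=1$ for some $G$-set $T$. By monotonicity, adding or removing any other cell never changes $f$. So the value of $f$ on a $G$-set depends only on which pivotal cells it contains.

There are fewer than $R$ pivotal cells. Otherwise, take distinct pivotal cells $C_1,\dots,C_R$ with witnesses $T_1,\dots,T_R$, and consider
\[
\frac1R\sum_{v=1}^R\big([T_v,1]+[T_v\cup C_v,0]\big).
\]
A candidate has cost $2$ on the $v$-th pair if it lies in $C_v$, and cost $1$ otherwise. The cells are disjoint, so its total cost is at most $1+1/R$. This is therefore a rigidity test, and $f$ has cost $2$ on it, a contradiction.

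\textbf{Step (iii): the pivotal cells stop splitting.} Let $G\subseteq G'$ with $|G'|\le(R+1)c$. Every pivotal $G$-cell contains a pivotal $G'$-cell, as one sees by adding its subcells to the witness one at a time. Start from $G=\emptyset$, which has one pivotal cell. As long as adding at most $c$ forms can increase the number of pivotal cells, do so. By Step (ii), this stops at some $G_0$ with $|G_0|\le Rc$.

For $|U|\le c$, every pivotal $G_0$-cell $C$ now contains exactly one pivotal $(G_0\cup U)$-cell, which we call $C_U$, and there are no other pivotal $(G_0\cup U)$-cells. Uniqueness gives $C_U\subseteq C_{U'}$ for $U'\subseteq U$.

\textbf{Step (iv): each pivotal cell determines a candidate.} Let $\omega_C(\phi)$ be the value of $\phi$ on $C_{\{\phi\}}$. By Step (iii), every $\phi\in G_0\cup U$ takes the value $\omega_C(\phi)$ on the nonempty set $C_U$. Since $c\ge3$, property ($\star$) shows that $\omega_C$ is evaluation at a point $j_C$. Hence $j_C\in C_U$ for all $U$.

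Let $P$ be the set of these points. For $A\subseteq P$, let $T_A$ be the union of the $G_0$-cells that meet $A$, and put $g(A)=f(T_A)$. A $(G_0\cup U)$-set $T$ contains the same pivotal $(G_0\cup U)$-cells as $T_{T\cap P}$, which proves (a). Part (b) follows from (a), Step (i), and the fact that each $C$ is pivotal.
\end{proof}

\paragraph{Isolating candidates.} Let $U$ be the set of forms obtained by $c$ independent uniform draws from $\Phi$. For $B\subseteq J$, let $U(B)$ be the union of the $U$-cells that meet $B$. It contains $B$, and it contains any other fixed candidate with probability at most $|B|\eta$. For a basic set $T$, define the measure of unit mass
\[
Q(T,B)=\E_U\,[\,T\cup U(B),\,0\,].
\]
A candidate has cost $1$ on $Q(T,B)$ if it lies in $T\cup B$, and at most $|B|\eta$ otherwise.

In the situation of Lemma~\ref{lem:structure}, let $T$ be a $G_0$-set and $B\subseteq P$. By (a) and monotonicity,
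\begin{equation}\label{eq:iso}
g\big((T\cap P)\cup B\big)=1\quad\Longrightarrow\quad f\big(T\cup U(B)\big)=1\ \text{ for every }U,
\end{equation}
so that $f$ has cost $1$ on $Q(T,B)$. Since $g$ depends on every $j\in P$, there is a $G_0$-set $T_j$ with
\begin{equation}\label{eq:witness}
j\notin T_j,\qquad f(T_j)=0,\qquad f\big(T_j\cup U(\{j\})\big)=1\ \text{ for every }U.
\end{equation}

\section{Proof of Theorem~\ref{thm:stair}}

Choose $\gamma\in(0,1/2)$ and $\ep_0>0$ with $\alpha(1+\gamma)+3\ep_0<\alpha_{s+1}$, and use the notation of Appendix~\ref{app:structure}. Fix a prime $q\ge\max\{11,1/\gamma\}$. Let $\nu\ge1$ be an integer to be chosen later.

\paragraph{The class.} Add the inputs $(T,v,w)$, where $T$ is basic, $v\in\F_q^\nu$ and $w\in\F_q$. For $j\in J$ and $\sigma\in\F_q^\nu$, let $h_{j,\sigma}(T)=\I_{j\in T}$ and
\[
h_{j,\sigma}(T,v,w)=\begin{cases}y&\text{if }w=\langle\sigma,v\rangle+y\text{ with }y\in\{0,1\},\\ \I_{j\in T}&\text{otherwise.}\end{cases}
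\]
The class has VC dimension at most $p+\nu\log_2q$. Let $D(T,y)$ be the uniform probability measure on the inputs $(T,v,w)$, all labeled $y$. The cost of $h_{j,\sigma}$ on $D(T,y)$ is $1/q$ if $\I_{j\in T}=y$, and at most $1$ otherwise.

\paragraph{The instances.} For a basic set $T$, put $W(T,j)=[T,1]+Q(T,\{j\})$. On this measure candidate $j$ has cost at most $2$, and every other candidate has cost at most $1+\eta$. Consider the following tests with owner set $B\subseteq J$, where $S$ and the $T_i$ are arbitrary basic sets:
\begin{align*}
\text{(I)}\quad&Q(\emptyset,B)+D(\emptyset,0)+D(\emptyset,1),&&|B|\le s,\\
\text{(II)}\quad&\frac1{s+1}\Big(D(S,1)+[S,0]+\sum_{i\in B}W(T_i,i)\Big),&&|B|=s,\ B\cap S=\emptyset,\\
\text{(III)}\quad&\frac1s\Big(D(S,0)+Q(J\setminus S,\{j_0\})+\sum_{i\in B\setminus\{j_0\}}W(T_i,i)\Big),&&|B|=s,\ j_0\in B\subseteq S.
\end{align*}
Their masses are $3$, $2$ and $2$. The null instance consists of all these tests and all rigidity tests. Their number is at most $2^{ps}p^{C_1}$ for a constant $C_1$.

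For the $j$-planted instance, draw $\sigma$ uniformly. In every test owned by $j$, replace each $D(T,y)$ by the uniform measure on the inputs $(T,v,\langle\sigma,v\rangle+y)$, labeled $y$. We check the conditions of Lemma~\ref{lem:hide}.

\paragraph{Condition (i).} We show that $h_{j,\sigma}$ has cost at most $1+\gamma$ on every test. This holds by definition for rigidity tests.

Suppose first that $j\notin B$. On (I), the cost is at most $s\eta+1$. On (II) and (III), the first two terms inside the parentheses together cost at most $1+\gamma$, whether or not $j\in S$. Each $W$ term also costs at most $1+\gamma$. The normalization gives the claim.

Suppose next that $j\in B$. The replaced $D$ terms then cost nothing, and (I) costs $1$. On (II), the term $[S,0]$ costs nothing because $j\notin S$. The $W$ terms cost at most $2+(s-1)(1+\eta)\le(s+1)(1+\gamma)$. On (III), the sum inside the parentheses is at most $1+(s-1)(1+\eta)$ if $j=j_0$, and at most $\eta+2+(s-2)(1+\eta)$ if $j\ne j_0$. Both are at most $s(1+\gamma)$.

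\paragraph{Condition (ii).} By the choice of $\gamma$ and $\ep_0$, it suffices to show that every $f$ has cost at least $\alpha_{s+1}$ on some null test. We may assume that its cost is below $2$ on all rigidity tests, so Lemma~\ref{lem:structure} applies.

If $g(B)=1$ for some $B\subseteq P$ with $|B|\le s$, then $f$ has cost $2$ on the corresponding test (I). Indeed, it has cost $1$ on $Q(\emptyset,B)$ by \eqref{eq:iso}, and every system has cost $1$ on $D(\emptyset,0)+D(\emptyset,1)$.

Otherwise, every set on which $g=1$ has more than $s$ points. Take a minimal such set $A$ and a point $j_0\in A$. Since $g(A\setminus\{j_0\})=0$, we have
\begin{equation}\label{eq:comp}
g\big((P\setminus A)\cup\{j_0\}\big)=1 .
\end{equation}
Hence $|A|>s$ and $|P\setminus A|\ge s$. Let $S$ be a $G_0$-set with $S\cap P=A$, so $f(S)=1$. Let $\rho$ be the fraction of the inputs $(S,v,w)$ at which $f$ predicts $1$. For $i\in P$, take $T_i$ from \eqref{eq:witness}, so that $f$ has cost $2$ on $W(T_i,i)$.

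On a test (II) with $B\subseteq P\setminus A$, the cost of $f$ is
\[
\frac{(1-\rho)+1+2s}{s+1}=2-\frac\rho{s+1}.
\]
On a test (III) with $j_0\in B\subseteq A$, by \eqref{eq:iso} and \eqref{eq:comp}, it is
\[
\frac{\rho+1+2(s-1)}{s}=2-\frac{1-\rho}s .
\]
If $\rho\le\frac{s+1}{2s+1}$, the first cost is at least $2-\frac1{2s+1}=\alpha_{s+1}$. Otherwise the second is.

\paragraph{Condition (iii).} Take $n_0=\nu$. Draw in advance the independent uniform vectors $v_1,\dots,v_\nu$ to be used by the samples that fall in $D$ terms of tests owned by $j$. They are linearly dependent with probability at most $\sum_{i=0}^{\nu-1}q^{i-\nu}\le1/(q-1)\le1/10$. If they are linearly independent, the values $\langle\sigma,v_i\rangle$ are independent and uniform. Each observed $w$ is then uniform given the past, exactly as in the null instance. Nothing else in the transcript depends on $\sigma$.

\paragraph{Parameters.} Let $p$ be the largest integer with $2^{ps}p^{C_1}\le k$. For large $k$, we have $2^p\ge k^{1/s}/(\log k)^{O(1)}$ and $2^p\ge4s$. If $d\ge2p+2\log_2q$, take $\nu=\lfloor(d-p)/\log_2q\rfloor=\Omega(d)$. Lemma~\ref{lem:hide} gives $n\ge\nu2^p/(4s)$, which is the claimed bound. Otherwise $d=O(\log k)$, and the claim follows from \eqref{eq:trivial}.\qed

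\section{Proof of Theorem~\ref{thm:two}}

Choose $\gamma\in(0,1/2)$ and $\ep_0>0$ with $\alpha(1+\gamma)+3\ep_0<2-\gamma$, and use Appendix~\ref{app:structure} with $s=1$. Fix an integer $\nu\ge1/\beta$ and a prime $q\ge\nu/\gamma^2$. These are constants. Let $b\ge1$ be an integer to be chosen later.

\paragraph{The class.} Let $\Omega=[b]\times\F_q\times\F_q$, and call the first coordinate the \emph{block}. For a tuple $\sigma=(\sigma_1,\dots,\sigma_b)$ of polynomials over $\F_q$, let
\[
\mathrm{gr}(\sigma)=\{(v,x,\sigma_v(x)):v\in[b],\ x\in\F_q\}.
\]
Add the inputs $(T,K,\xi)$, where $T$ is basic, $K$ is a $U$-cell for some $U\subseteq\Gamma$ with $|U|\le c$, and $\xi\in\Omega$. For $j\in J$ and a tuple $\sigma$ of polynomials of degree less than $\nu$, let $h_{j,\sigma}(T)=\I_{j\in T}$ and
\[
h_{j,\sigma}(T,K,\xi)=1\quad\Longleftrightarrow\quad j\in T\ \text{ or }\ \big(j\in K\text{ and }\xi\notin\mathrm{gr}(\sigma)\big).
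\]
The class has VC dimension at most $p+b\nu\log_2q$.

\paragraph{The instances.} We use the rigidity tests and two further families. The first has no owners. It contains
\begin{equation}\label{eq:block}
[T\cup K,0]+\frac1{|Z|}\sum_{\xi\in Z}[(T,K,\xi),1]
\end{equation}
for all $T$ and $K$, and every set $Z$ of at least $\gamma q$ points that lies in one block, on the graph of a monic polynomial of degree $\nu$.

For the second family, each candidate $j$ receives a tuple $\tau^j$ of $b$ polynomials. For every basic $T$ with $j\notin T$, it owns the test
\begin{equation}\label{eq:owned}
[T,1]+\E_U\,\frac1{bq}\sum_{\xi\in\mathrm{gr}(\tau^j)}\big[(T,U(\{j\}),\xi),0\big].
\end{equation}
In the null instance, all these polynomials are independent and uniform among the monic polynomials of degree $\nu$. In the $j$-planted instance, $\tau^j$ is replaced by a uniform tuple $\sigma$ of polynomials of degree less than $\nu$. There are at most $(2^p+b)p^{C_1}$ tests, for a constant $C_1$. We again check Lemma~\ref{lem:hide}.

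\paragraph{Condition (i).} On \eqref{eq:block}, the cost of $h_{j,\sigma}$ is $1$ unless $j\in K\setminus T$. In that case it is $1+|Z\cap\mathrm{gr}(\sigma)|/|Z|$. A monic polynomial of degree $\nu$ agrees with one of lower degree at no more than $\nu$ points, so this cost is at most $1+\nu/(\gamma q)\le1+\gamma$.

On a test \eqref{eq:owned} owned by another candidate, the cost is $1$ if $j\in T$, and at most $1+\eta$ otherwise. On a test owned by $j$, the first term costs $1$ and the second costs nothing.

\paragraph{Condition (ii).} We may assume that $f$ has cost below $2$ on all tests without owners. Apply Lemma~\ref{lem:structure}, pick $j\in P$, and take $T=T_j$ from \eqref{eq:witness}. For every $K=U(\{j\})$, the system $f$ errs on $[T\cup K,0]$. So it cannot predict $0$ at all the inputs $(T,K,\xi)$, $\xi\in Z$, for any $Z$ allowed in \eqref{eq:block}.

In each block, and on the graph of each monic polynomial of degree $\nu$, the system therefore predicts $0$ at fewer than $\gamma q$ of these inputs. Since also $f(T)=0$, its cost on the test \eqref{eq:owned} for $(j,T)$ is at least $2-\gamma$. This holds for every null value of $\tau^j$, and it gives a loss above $\alpha\delta+\ep$.

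\paragraph{Condition (iii).} A sample from a test owned by $j$ reveals at most one value $\tau^j_v(x)$, at an independent uniform position $(v,x)$. Under both laws, the polynomials of different blocks are independent, and the values of one polynomial at up to $\nu$ distinct points are independent and uniform. The two transcripts can therefore be coupled to agree unless some block is drawn more than $\nu$ times. For $n_0=b^{\nu/(\nu+1)}/10$, this has probability at most $b(n_0/b)^{\nu+1}\le1/10$.

\paragraph{Parameters.} Let $p$ be the largest integer with $2^{p+1}p^{C_1}\le k$, so that $2^p\ge k/(\log k)^{O(1)}$. If $d\ge2p+2\nu\log_2q$, take
\[
b=\min\Big\{2^p,\ \Big\lfloor\frac{d-p}{\nu\log_2q}\Big\rfloor\Big\}\ge\frac{\min\{d,k\}}{(\log k)^{O(1)}} .
\]
Lemma~\ref{lem:hide} gives $n\ge2^pb^{1-\beta}/40$. Otherwise $d=O(\log k)$, and \eqref{eq:trivial} suffices.\qed

\section{Proof of Theorem~\ref{thm:upper}}

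We first show how to meet most of the constraints.

\begin{lemma}\label{lem:most}
Let $\Hc'\subseteq\Hc$ contain a feasible $h^*$, let $w$ be a distribution on $[k]$, and let $\eta,\zeta\le1/2$. With
\[
O\Big(\frac{d+\log(1/\zeta)}{\eta\,\ep^2}\log^3\frac1{\eta\ep}\Big)
\]
samples, one can find $h\in\Hc'$ such that $w\{i:L_i(h)>\delta_i+2\ep\}\le\eta$ with probability at least $1-\zeta$.
\end{lemma}

\begin{proof}
A \emph{batch} consists of an index $i\sim w$ and $b=\lceil\ep^{-2}\log(16/\eta)\rceil$ examples from $\mu_i$. Say that $h$ \emph{fails} the batch if its average loss there exceeds $\delta_i+\ep$. By Hoeffding's inequality, $h^*$ fails with probability at most $\eta/16$. Given an index with $L_i(h)>\delta_i+2\ep$, the system $h$ fails with probability at least $1/2$. So any $h$ that violates the conclusion fails a random batch with probability above $\eta/2$.

By Sauer's lemma, the class has at most $(enb/d)^d$ failure patterns on $n\ge d$ batches. The failure indicators therefore have VC dimension $O(d\log b)$. Draw $O((d\log b\log(1/\eta)+\log(1/\zeta))/\eta)$ batches, and return a member of $\Hc'$ that fails the fewest. With probability at least $1-\zeta$, every violating $h$ fails more than an $\eta/4$ fraction by (V2), and $h^*$ fails at most an $\eta/4$ fraction by Chernoff's bound.
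\end{proof}

We now show that Algorithm~\ref{alg} achieves $L_i(f)\le\alpha_s\delta_i+9\ep$ for all $i$ with probability at least $0.9$. Replacing $\ep$ by $\ep/9$ then gives the theorem.

\paragraph{Step (i): inputs outside $E$ are rare.} Let $\theta=2\ep^2/\log(100k)$. In line 1, draw $\lceil\theta^{-1}\log(100k/\theta)\rceil$ examples from each population. Each population has at most $1/\theta$ inputs of mass above $\theta$. By a union bound, with probability at least $0.99$,
\begin{equation}\label{eq:rare}
\mu_i(X=x)\le\theta\qquad\text{for all }i\text{ and all }x\notin E.
\end{equation}
The number of samples, and hence $|E|$, is $O(k\ep^{-2}\log^2(k/\ep))$.

\paragraph{Step (ii): every voter is accurate on $E$.} At one input, the loss functions of the possible actions have VC dimension at most $2$. This is because the predictions of different labels are correct on disjoint sets, and deferral adds one function. So the functions $\ell(h,z)\I_{x\in E}$ have VC dimension at most $\min\{d,2|E|\}$.

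By (V1), line 2 succeeds with probability $0.99$ using $O(k(\min\{d,|E|\}+\log k)/\ep^2)$ samples. Then $h^*\in\Hc'$, and
\begin{equation}\label{eq:heavy}
a_i(h)\le\delta_i+2\ep\qquad\text{for all }i\text{ and all }h\in\Hc'.
\end{equation}

\paragraph{Step (iii): few voters violate any one constraint.} Apply Lemma~\ref{lem:most} with $\eta=2^{-N-1}k^{-1/s}$ and $\zeta=1/(100N)$. The loop uses $O_s((dk^{1/s}+k)\ep^{-2}\log^3(k/\ep))$ samples, and all its steps succeed with probability at least $0.98$. In that case $B_u\subseteq\{i:L_i(h_u)>\delta_i+2\ep\}$, and
\begin{equation}\label{eq:good}
L_i(h_u)\le\delta_i+4\ep\qquad\text{for }i\notin B_u.
\end{equation}
The distribution $w$ in round $u$ averages at most $2^N$ uniform distributions, and $w(B_u)\le\eta$. So every intersection $I$ of earlier sets, including $I=[k]$, satisfies $|I\cap B_u|\le\frac12k^{-1/s}|I|$. An intersection of $s$ of the sets $B_u$ thus has size at most $2^{-s}<1$. Hence every $i$ lies in at most $s-1$ of them.

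\paragraph{Step (iv): the vote.} The probabilities in line 10 sum to at most $1$. This is clear if at most one is positive. If two or more are positive, their sum is at most $(N-2(s-1))/t=1$.

Fix an example $z=(x,y,m)$, and let $V=\sum_u\ell(h_u,z)$ be the number of wrong voters. Suppose that $x\in E$ and $f$ errs. Either a wrong label has at least $t$ votes, or the expert is wrong and $v_y(x)\le t-1$. In both cases $V\ge t$. Hence
\begin{equation}\label{eq:onE}
\ell(f,z)\le V/t\qquad(x\in E).
\end{equation}

Now let $x\notin E$, and take expectations over line 10. If the expert is wrong, then $V=N-v_y(x)$, and the error probability is
\[
1-\pi_y(x)\le\frac{(t+s-1-v_y(x))_+}{t}=\frac{(V-s+1)_+}{t}.
\]
If the expert is right, then $V=\sum_{y'\ne y}v_{y'}(x)$, and the error probability is $\sum_{y'\ne y}\pi_{y'}(x)\le(V-s+1)_+/t$. By Step (iii), for every $i$,
\begin{equation}\label{eq:offE}
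\E\,\ell(f,z)\le\frac{(V-s+1)_+}t\le\frac1t\sum_{u:\,i\notin B_u}\ell(h_u,z)\qquad(x\notin E).
\end{equation}
Integrate \eqref{eq:onE} and \eqref{eq:offE} against $\mu_i$, and apply \eqref{eq:heavy} and \eqref{eq:good}. This gives
\[
\E\,L_i(f)\le\frac1t\Big(\sum_{u:\,i\notin B_u}L_i(h_u)+\sum_{u:\,i\in B_u}a_i(h_u)\Big)\le\frac Nt(\delta_i+4\ep)\le\alpha_s\delta_i+8\ep .
\]

\paragraph{Step (v): freezing the coins.} Given the data, $L_i(f)$ is a constant plus a sum of independent variables indexed by $x\notin E$. The variable for $x$ takes values in $[0,\mu_i(X=x)]$. By \eqref{eq:rare}, the squared lengths of these intervals sum to at most $\theta$. Hoeffding's inequality gives
\[
\Pr\big(L_i(f)>\E L_i(f)+\ep\big)\le e^{-2\ep^2/\theta}=\frac1{100k}.
\]
A union bound over $i$ and over the earlier steps proves the guarantee. Adding the sample sizes in Steps (i)--(iii) gives the stated bound.

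Finally, suppose that no member of $\Hc$ defers. The run of the algorithm then does not depend on the expert, and the bounds in Step (iv) hold even if every deferral is counted as an error. Replacing $\bot$ by a fixed label therefore preserves the guarantee.\qed

\end{document}
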